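# THE PRICE OF AGGREGATING ALL THE SPECTRAL ESTIMATES FROM AN ENSEMBLE OF SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ independent signals yields an arbitrary estimate of a common log spectrum at $n$ frequencies. It is known that one can compete with the linear span of $M-1$ prescribed estimates at a price of order $1/n$, because the remaining signal is free for validation. We ask what happens when all $M$ estimates are eligible. For fixed $M$, competing with the best combination of $s$ estimates costs order $n^{-1}$ if $s<M/2$, order $n^{-1/2}$ if $M/2\le s<M$, and order $1$ if $s=M$. In the last two cases the exact orders are $\{nM(M-s)\}^{-1/2}$ and $1/M$, for every leading constant greater than one. A general set of weights admits the rate $1/n$ if and only if any two of its elements agree in some coordinate. In particular, for $M\ge3$, model selection, convex and linear aggregation have three different rates.

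*Curve aggregation; Data reuse; Minimax lower bounds; Oracle inequalities; Periodogram; Secret sharing.*

## 1. Introduction

Suppose that $M\ge2$ independent signals are recorded from one stationary process. The usual model for their bias-corrected log periodograms, which we take as exact, is

$$Y_j=f+\varepsilon_j\in\mathbb R^n,\qquad j=1,\dots,M. \tag{1.1}$$

Here $f$ is the log spectrum at $n$ frequencies. The noise coordinates are independent copies of $\log E+\gamma$, where $E$ is standard exponential and $\gamma=0.577\ldots$ is Euler's constant. They have mean zero and variance $\sigma^2=\pi^2/6$.

Signal $j$ produces an estimate $\hat f_j=\mathcal A_j(Y_j)$, where $\mathcal A_j$ is an arbitrary Borel map. An *aggregate* is a function $T$ of the data $Y_1,\dots,Y_M$ and the curves $\hat f_1,\dots,\hat f_M$. We write $f_\lambda=\sum_j\lambda_j\hat f_j$ and $\|x\|_n^2=\|x\|^2/n$, with $\|\cdot\|$ the Euclidean norm.

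Bunea, Ombao and Auguste (2006), henceforth BOA, regress each $Y_m$ on the other $M-1$ estimates and average the $M$ fits. With no condition on $f$ or on the maps, they prove that this aggregate satisfies

$$\mathbb E\|T-f\|_n^2\le\frac1M\sum_{m=1}^M\ \inf_{\lambda:\lambda_m=0}\mathbb E\|f_\lambda-f\|_n^2+\sigma^2\frac{M-1}{n}. \tag{1.2}$$

Every oracle in (1.2) is denied one estimate, and it may not choose which. This looks like a by-product of the proof, since each estimate is independent of all signals but one. We ask whether the restriction can be removed, and at what price.

The existing theory does not answer this question. For estimates independent of the aggregation sample, the optimal rates are due to Nemirovski (2000), Tsybakov (2003) and, for sparse weights, Rigollet and Tsybakov (2011). For fixed $M$ they are all of order $1/n$. Bellec (2018) and Peng (2026) show that the model selection and convex rates persist without sample splitting for affine estimators with known matrices of bounded norm. Ren et al. (2020) combine predictors trained on separate studies, and compare the result with an asymptotic oracle under regularity conditions. We know of no earlier minimax rates for arbitrary estimates in (1.1) that account for the reuse of the signals.

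Section 2.1 gives an algorithm for the hardest of our upper bounds. Section 2.2 contains the main results, and Section 2.3 treats the three classical aggregation problems. Section 3 concludes, and all proofs are in the Appendix.

## 2. Aggregation without a spare signal

### 2.1. An aggregation algorithm

For $S\subset\{1,\dots,M\}$, let $V_S$ be the span of $\{\hat f_j:j\in S\}$ and $P_S$ the orthogonal projection onto it. The subscript $-m$ stands for the complement of $\{m\}$, and $\bar Y$ is the mean of all the $Y_j$. Let $w$ be the unit vector along $\hat f_1-P_{-1}\hat f_1$, with $w=0$ if this residual vanishes.

Fix $s<M$, and put $k=M-s$ and $\tau=\sqrt{n/(Mk)}$. The following procedure competes with all supports $S$ of size $s$.

1. For each $S$ compute
$$x_S=\frac1k\sum_{j\notin S}P_SY_j,\qquad \hat\ell_S=\frac1k\sum_{j\notin S}\left(\|Y_j-P_SY_j\|^2-\|Y_j-\bar Y\|^2\right).$$
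2. Draw independent uniform variables $v_0$ and $(v_S)$ on $[0,1]$. Place $S$ in the bin numbered $\lfloor\langle x_S,w\rangle/\sqrt\tau+v_0\rfloor$. In each occupied bin, retain the support that minimizes $\|P_{-1}(x_S-Y_1)\|^2/\tau+v_S$.
3. Let $\hat S$ minimize $\hat\ell_S$ among the retained supports. Return $T=x_{\hat S}$.

Signal 1 validates every direction in the span of the estimates except $w$. Step 2 uses it to settle the comparisons in which $w$ plays little role. Step 3 makes the remaining comparisons, in which different supports are validated on different signals. By Jensen's inequality, the randomization can be averaged out without increasing the risk.

### 2.2. Optimal rates of aggregation

Call $(f,\mathcal A_1,\dots,\mathcal A_M)$ an *instance*. For a set of weights $\Lambda\subset\mathbb R^M$ and a leading constant $K\ge1$, the price of aggregation is

$$\Delta_K(\Lambda)=\inf_T\ \sup\Big\{\mathbb E\|T-f\|_n^2-K\inf_{\lambda\in\Lambda}\mathbb E\|f_\lambda-f\|_n^2\Big\}.$$

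The supremum is over all instances with finite oracle risk. Our upper bounds also hold with the infimum over $\lambda$ inside the expectation.

Let $\Lambda_s$ be the set of vectors with at most $s$ nonzero entries. Positive constants $c,C$ depend only on their subscripts, if any. The notation $\asymp_K$ means equality up to factors depending only on $K$.

**Theorem 2.1.** *Let $K>1$, $M\ge2$ and $n\ge n_0(M,K)$.*

*(a) If $1\le s<M/2$, then*
$$c\,\frac{s\log(eM/s)}{nM}\le\Delta_K(\Lambda_s)\le C\,\frac{s\log(eM/s)}{nM}\,\log^2\frac{eM}{M-2s}.$$

*(b) If $M/2\le s<M$, then*
$$\Delta_K(\Lambda_s)\asymp_K\frac1{\sqrt{nM(M-s)}},$$
*and the algorithm of Section 2.1 attains this rate.*

*(c) If $s=M$, then $\Delta_K(\Lambda_s)\asymp_K 1/M$.*

The transition at $M/2$ is a case of a general criterion. The *Hamming diameter* of $\Lambda$ is the largest number of coordinates in which two of its elements differ.

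**Theorem 2.2.** *Let $\Lambda\subset\mathbb R^M$ have Hamming diameter $h\ge1$.*

*(a) If $h<M$, then for every $n$,*
$$\Delta_1(\Lambda)\le C\,\frac{h\log(eM/h)}{nM}\,\log^2\frac{eM}{M-h}.$$

*(b) If $h=M$, then $\liminf_{n\to\infty}\sqrt n\,\Delta_K(\Lambda)>0$ for every $K\ge1$.*

*Remark 1.* The restriction in (1.2) cannot be removed by any aggregate. Replacing the average over $m$ by a minimum gives the set $\Lambda_{M-1}$, whose price is of order $(nM)^{-1/2}$. Dropping the constraint $\lambda_m=0$ raises the price to order $1/M$. This is the order of the risk of the unsmoothed mean $\bar Y$, and it does not vanish as $n$ grows.

*Remark 2.* When $s/M$ stays below a constant less than $1/2$, the bounds in Theorem 2.1(a) match. The rate is the one that $M$ fresh signals would give, so reusing the data costs only a constant factor. For a prescribed $m$, Theorem 2.2(a) also lowers the remainder for $\{\lambda:\lambda_m=0\}$ from the $\sigma^2(M-1)/n$ of BOA to $C(\log M)^2/n$.

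### 2.3. Rates for the (MS), (C) and (L) bounds

Let $\Lambda_C$ be the simplex and $\Lambda_{MS}$ its set of vertices. Linear aggregation is covered by Theorem 2.1(c).

**Theorem 2.3.** *Let $K>1$ and $n\ge n_0(M,K)$.*

*(a) $\Delta_K(\Lambda_{MS})\asymp_K(\log M)/(nM)$ if $M\ge3$, and $\Delta_K(\Lambda_{MS})\asymp_K n^{-1/2}$ if $M=2$.*

*(b) For all $M\ge2$,*
$$\frac{c_K}{M\sqrt n}\le\Delta_K(\Lambda_C)\le\frac{C\log M}{\sqrt{nM}}.$$
*If $K<4$, the lower bound improves to $c_K/\sqrt{nM}$.*

Thus for fixed $M\ge3$ the three classical prices are of order $n^{-1}$, $n^{-1/2}$ and $1$. Part (a) also shows that, with three or more signals, one rate optimal estimate is enough to obtain a rate optimal aggregate. Corollary 2.2 of BOA asks for two.

*Remark.* As in BOA, the aggregate sees the fitted curves but cannot inspect or rerun the maps $\mathcal A_j$, and neither $f$ nor the curves need be bounded or smooth. Our lower bounds use this generality. Their estimates are affine in the periodogram, with coefficients chosen together with $f$. The bounds limit what can be guaranteed for arbitrary estimates, and do not say that a particular smoother behaves badly.

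## 3. Conclusion

In an ensemble, a fast rate requires that every comparison between two weight vectors leave some signal unused. If each weight vector leaves a signal unused but some pair does not, sparse aggregation slows to $n^{-1/2}$. For the full span no vanishing remainder is possible. The first condition parallels the honest majority condition of secure computation, in the form given by Hirt and Maurer (2000).

We have not determined whether the factor $\log^2\{eM/(M-2s)\}$ is needed, nor the exact dependence on $M$ in the convex case. The threshold $n_0(M,K)$ is not explicit, and we make no claim of computational efficiency for large $M$.

## Appendix

The price increases with $\Lambda$ and decreases with $K$. It is unchanged when each coordinate of the weights is multiplied by a nonzero constant, since the estimates can be rescaled accordingly. Approximate minimizers below are taken from countable dense sets, which makes them measurable.

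We use Bernstein's inequality in the following form. If $\bar\varepsilon^N$ is the mean of $N$ noise vectors and $e$ is a fixed unit vector, then

$$\mathbb P\big\{|\langle e,\bar\varepsilon^N\rangle|>C(\sqrt{x/N}+x/N)\big\}\le2e^{-x}. \tag{A.1}$$

### A lower bound for two weight vectors

We first show that a small independent perturbation makes a gamma variable exactly symmetric. The notion of a symmetrizer is taken from Kagan et al. (1999).

**Lemma A.1.** *Let $\epsilon>0$ and $W\sim\mathrm{Gamma}(A,1)$ with $A\ge A_0(\epsilon)$. There is an independent $\xi$ with $\mathbb E\xi^2\le\epsilon A$ such that $W-A+\xi$ is symmetric about zero.*

*Proof.* Let $X=(W-A)/\sqrt A$ have characteristic function $\varphi_A$. Put $\delta=\epsilon/2$ and $\chi_A(t)=e^{-(1+\delta)t^2/2}/\varphi_A(t)$. Then

$$|\chi_A(t)|\le e^{-\delta t^2/2},\qquad \frac{\chi_A'(t)}{\chi_A(t)}=\frac{t}{1-it/\sqrt A}-(1+\delta)t.$$

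By dominated convergence, $\chi_A$ and its first four derivatives converge in $L^1$ to $e^{-\delta t^2/2}$ and its derivatives. The inverse Fourier transform $q_A$ is therefore real and satisfies $q_A(x)\ge-o(1)/(1+x^4)$ uniformly in $x$. It has integral $1$ and second moment $\delta$.

Let $r_A$ be the density of $Z-X'$, where $X'$ is a copy of $X$ and $Z$ is independent with density proportional to $1/(1+x^4)$. Its second moment is bounded. Since $\mathbb P(|X'|\le2)\ge3/4$, we have $r_A(x)\ge c/(1+x^4)$.

Hence, for some $\theta_A\to0$, the function $(q_A+\theta_Ar_A)/(1+\theta_A)$ is a probability density with second moment $\delta+o(1)$. Convolving either $q_A$ or $r_A$ with the law of $X$ gives a symmetric density. Take $\xi/\sqrt A$ to have the mixture density. ∎

The next proof hides the individual estimates behind additive masks, as in secret sharing. Neyman and Roughgarden (2022) use secret sharing for lower bounds in forecast aggregation.

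**Proposition A.2.** *Let $u\in\mathbb R^M$ and $\kappa=\|u\|^2+\langle u,\mathbf 1\rangle^2$. For $K\ge1$ and $n\ge n_0(K)$,*

$$\Delta_K(\{u-\mathbf 1,u+\mathbf 1\})\ge\frac{c_K}{M+\kappa+\sqrt{nM\kappa}}.$$

*If $K<4$, the same bound holds for $\{u-\mathbf 1,u\}$.*

*Proof.* Fix a small $\epsilon>0$, let $n\ge1/\epsilon$, and set

$$a=\big\lceil C_\epsilon(M+\kappa+\sqrt{nM\kappa})\big\rceil,\qquad A=a+M,$$

where $C_\epsilon=\max\{8,1/\epsilon,A_0(\epsilon)\}$. For each sign $\varsigma=\pm1$ we define a prior on instances. It is independent across frequencies, so we describe one frequency.

Draw independently $E_0\sim\mathrm{Gamma}(a,1)$, the variable $\xi$ of Lemma A.1, and $z$, equal to $R$ times a standard Gaussian vector in $\mathbf 1^\perp\subset\mathbb R^M$. Put

$$b=z+\varsigma\frac{E_0-A+\xi}{aM}\mathbf 1,\qquad f=\langle u,b\rangle-\log\frac{E_0}a,\qquad \hat f_j=b_j+\frac\varsigma a e^{Y_j-f-\gamma}.$$

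Once the prior variables are drawn, $\hat f_j$ is a fixed function of $Y_j$, as required. The variables $E_j=e^{Y_j-f-\gamma}$, $1\le j\le M$, are independent standard exponentials, independent of the prior variables. Write $W=\sum_{j=0}^ME_j$ and $U=\sum_{j=1}^Mu_jE_j$. Then $\mathbb EU^2=\kappa$ and

$$f_{\mathbf 1}=\varsigma\frac{W-A+\xi}a,\qquad Y_j-f_u=\gamma+\log\frac{aE_j}{E_0}-\frac{\varsigma U}a. \tag{A.2}$$

*The oracle.* We have

$$f_{u-\varsigma\mathbf 1}-f=\Big(\log\frac{E_0}a-\frac{E_0}a+1\Big)+\frac{\varsigma U-\sum_{j=1}^M(E_j-1)-\xi}a.$$

Since $0\le x-1-\log x\le(x-1)^2/x$, the first term has second moment at most $C/a^2$. Thus

$$\mathbb E_\varsigma\|f_{u-\varsigma\mathbf 1}-f\|_n^2\le C(1+\kappa+M+\epsilon A)/a^2\le C\epsilon/a. \tag{A.3}$$

*The masks.* The statistics in (A.2) are the image of the observation $(Y_j,\hat f_j)_j$ under a linear map with kernel $\{(\langle u,z\rangle\mathbf 1,z):z\perp\mathbf 1\}$. The mask adds to the observation an independent Gaussian vector that is nondegenerate on this kernel.

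As $R\to\infty$, any fixed translation within the kernel changes the law of that vector by $o(1)$ in total variation. Let $\mathbb P_\pm$ be the laws of the full observation under the two priors. By dominated convergence, for $R$ large their total variation distance exceeds that between the two laws of (A.2), over all $n$ frequencies, by at most $\epsilon$.

*The unmasked statistics.* Put $\omega_j=E_j/(W-E_0)$, $L=\log\{(W-E_0)/E_0\}$ and $\beta(x)=e^x/(1+e^x)$. The variables $\omega,L,W$ are independent, and $\beta(L)\sim\mathrm{Beta}(M,a)$. Moreover,

$$Y_j-f_u=\gamma+\log(a\omega_j)+L+\theta\beta(L),\qquad \theta=-\varsigma\langle u,\omega\rangle W/a.$$

If the term $\theta\beta(L)$ is deleted, the law of (A.2) does not depend on $\varsigma$, by Lemma A.1. We bound the effect of this deletion.

Condition on $(\omega,W,\xi)$, and let $\psi(x)$ be $\theta\beta(x)$ clipped to $[-1/2,1/2]$. Then $|\psi'|\le|\psi|\le1/2$ almost everywhere. The density $e^{-\Phi}$ of $L$ satisfies $\Phi''=A\beta(1-\beta)$. By a change of variables, the Kullback–Leibler divergence of $L+\psi(L)$ from $L$ is

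$$\mathbb E\big[\Phi(L+\psi(L))-\Phi(L)-\log(1+\psi'(L))\big].$$

The first order terms cancel, because $\mathbb E\,\Phi'\psi=\mathbb E\,\psi'$. Using $\beta(x+y)\le2\beta(x)$ and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we bound the divergence by

$$\theta^2\,\mathbb E\big[A\beta(L)^3+\beta(L)^2\big]\le C\theta^2M^3/A^2.$$

Now $\mathbb E\theta^2=\kappa A(A+1)/\{M(M+1)a^2\}$, so the mean divergence is at most $C\kappa M/a^2$. Clipping is active only when $|U|>a/2$, which has probability at most $4\kappa/a^2$. Summing over frequencies and applying Pinsker's inequality gives

$$\|\mathbb P_+-\mathbb P_-\|_{TV}\le\epsilon+8n\kappa/a^2+C\sqrt{nM\kappa}/a\le C\epsilon.$$

*The risk.* From here on, $o(1)$ refers to $\epsilon\to0$ and is uniform in $n\ge1/\epsilon$, $M$ and $u$. The variable $\|W-A\|_n^2/A$ has mean one and variance at most $C/n$. Hence $a\|f_{\mathbf 1}\|_n^2\to1$ in probability and in mean.

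Let $\mathcal R_\pm$ be the Bayes risks of an aggregate $T$. Apply Minkowski's inequality in $L^2(\mathbb P_+\wedge\mathbb P_-)$ to

$$2\|f_{\mathbf 1}\|_n\le\|T-f_{u-\mathbf 1}\|_n+\|T-f_{u+\mathbf 1}\|_n.$$

Together with (A.3), this gives

$$\sqrt{a\mathcal R_+}+\sqrt{a\mathcal R_-}\ge2-o(1).$$

Let $D$ be the worst-case excess risk of $T$. For the first pair of weights, (A.3) gives $a\mathcal R_\pm\le aD+K\,o(1)$. For the second pair, the bound on $\mathcal R_+$ is unchanged, and $f_u=f_{u+\mathbf 1}-f_{\mathbf 1}$ gives $a\mathcal R_-\le aD+K(1+o(1))$. In both cases, taking $\epsilon$ small in terms of $K$ yields $aD\ge c_K$. ∎

### Proof of Theorem 2.2

For (b), rescale two vectors that differ in every coordinate so that their difference is $2\cdot\mathbf 1$. Then apply Proposition A.2.

For (a), let $k=M-h$. We first estimate $P_Jf$ for every set $J$ of size $h$. Order the signals with $J$ first, and let $V^i$ be the span of the first $i$ estimates. For $N\in\{k,2k,4k,\dots\}$ with $N<M$, let $Q_N$ be the projection onto $V^{M-N}\ominus V^{(M-2N)_+}$.

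These projections are mutually orthogonal and sum to $P_J$. Each $Q_N$ has rank at most $N\wedge h$ and is independent of the mean $\bar Y^N$ of the last $N$ signals. Define

$$Z_J=\sum_NQ_N\bar Y^N,\qquad \rho=\max_J\|Z_J-P_Jf\|.$$

Apply (A.1) conditionally on a $1/2$-net of the unit sphere in the range of $Q_N$, and take a union bound over the net and over $J$. This gives

$$\mathbb E\rho^2\le C\sum_N\Big(\frac{q_N}N+\frac{q_N^2}{N^2}\Big),\qquad q_N=(N\wedge h)+\log\binom Mh.$$

If $h\le M/2$, the only term is $N=k\ge M/2$, and $q_N\le2h\log(eM/h)\le2M$. If $h>M/2$, then $q_N\le N+k\log(eM/k)$, and the sum is at most $C\log^2(eM/k)$. In both cases,

$$\mathbb E\rho^2\le C\,\frac{h\log(eM/h)}M\log^2\frac{eM}{M-h}. \tag{A.4}$$

Fix $\iota>0$, and choose $g\in\mathbb R^n$ minimizing $\max_J\|Z_J-P_Jg\|$ to within $\iota$. The difference of any two points of $\mathcal F=\{f_\lambda:\lambda\in\Lambda\}$ lies in some $V_J$. Therefore

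$$|\langle x-x',g-f\rangle|\le(2\rho+\iota)\|x-x'\|,\qquad x,x'\in\mathcal F.$$

We now apply $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2018) with $g$ in place of the data. For a finitely supported probability $\mu$ on $\mathcal F$ with mean $x_\mu$, put

$$\mathcal Q(\mu)=\tfrac12\|x_\mu-g\|^2+\tfrac12\int\|x-g\|^2d\mu(x).$$

Let $\mu$ minimize $\mathcal Q$ to within $\iota$, and set $T=x_\mu$. For any $x^*\in\mathcal F$, comparison with $(\mu+\delta_{x^*})/2$ gives

$$\mathcal Q(\mu)\le\|x^*-g\|^2-\tfrac14\|T-x^*\|^2+2\iota.$$

Since $\mathcal Q(\mu)=\|T-g\|^2+\frac12\int\|x-T\|^2d\mu$, it follows that

$$\|T-f\|^2-\|x^*-f\|^2\le\int\Big(2\langle x-x^*,g-f\rangle-\tfrac14\|x-x^*\|^2\Big)d\mu+2\iota\le4(2\rho+\iota)^2+2\iota.$$

Use (A.4), divide by $n$, and let $\iota\to0$. ∎

### An independence lemma

The supports retained by our algorithm depend on the data. To avoid a union bound over all supports, we show that their selection is asymptotically independent of

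$$\Gamma=(\Gamma_{ij})_{i<j},\qquad \Gamma_{ij}=\frac{\langle\varepsilon_i,\varepsilon_j\rangle}{\sigma^2\sqrt n}.$$

The proof combines the four-cycle criterion for quasirandomness (Chung, Graham and Wilson, 1989) with the regularity of relations of finite VC dimension (Lovász and Szegedy, 2010).

**Lemma A.3.** *Fix $M$, $d$, a semialgebraic set $\mathcal S\subset(\mathbb R^d)^M$, and a continuous function $\phi$ of at most linear growth. For Borel maps $X_j:\mathbb R^n\to\mathbb R^d$, let $\mathcal B=\{(X_j(\varepsilon_j))_j\in\mathcal S\}$. If $G$ is standard Gaussian, then, uniformly over these maps,*

$$\mathbb E[1_{\mathcal B}\,\phi(\Gamma)]-\mathbb P(\mathcal B)\,\mathbb E\phi(G)\to0\qquad(n\to\infty).$$

*Proof.* The second moments of $\Gamma$ are bounded. By passing to subsequences and using Lévy's continuity theorem, it suffices to treat $\phi(x)=e^{i\langle t,x\rangle}$.

Replace the factors $e^{it_{jl}\Gamma_{jl}}$ by $e^{-t_{jl}^2/2}$ one at a time. Consider the pair $(1,2)$ and condition on the other noise vectors. We must show that

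$$\mathbb E\big[1_{\mathcal B}\,H(\varepsilon_1,\varepsilon_2)\psi_1(\varepsilon_1)\psi_2(\varepsilon_2)\big]\to0 \tag{A.5}$$

uniformly in the conditioning and in $|\psi_1|,|\psi_2|\le1$, where $H=e^{it_{12}\Gamma_{12}}-e^{-t_{12}^2/2}$.

Suppose first that the indicator is absent. Two applications of the Cauchy–Schwarz inequality bound the fourth power of the modulus in (A.5) by

$$\mathbb E\big[H(\varepsilon_1,\varepsilon_2)\overline{H(\varepsilon_1,\varepsilon_2')}\,\overline{H(\varepsilon_1',\varepsilon_2)}H(\varepsilon_1',\varepsilon_2')\big],$$

where primes denote independent copies. The four normalized inner products converge jointly to independent standard Gaussians, so this tends to zero.

The sections of $\mathcal S$ in its second argument are fixed Boolean combinations of polynomial inequalities of bounded degree. They therefore form a VC class. Such a class has an $L^1$ $\delta$-net of size at most $N(\delta,\mathcal S)$ under every probability measure (Dudley, 1978).

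Thus $1_{\mathcal B}$ is within $\delta$, in conditional $L^1$, of a sum of $N(\delta,\mathcal S)$ products $1_{B_1}(\varepsilon_1)1_{B_2}(\varepsilon_2)$. The modulus in (A.5) is then at most $2\delta+N(\delta,\mathcal S)\,o(1)$. ∎

### Proof of Theorem 2.1

*Part (a).* The upper bound is Theorem 2.2(a) with $h=2s$.

For the lower bound, let $\hat f_j$ be the $j$th coordinate vector of $\mathbb R^n$. Choose $s$ disjoint blocks of $\lfloor M/s\rfloor$ indices in $\{1,\dots,M\}$. Independently in each block, give $f$ one entry $\pm\delta$, uniformly among the $q=2\lfloor M/s\rfloor\ge4$ possibilities. All other entries are zero, so the oracle risk is zero.

Take $\delta^2=(\log q)/(4M)$. A shift by $\pm\delta$ has divergence $e^{\pm\delta}-1\mp\delta\le\delta^2$ per observation. The mutual information in a block is therefore at most $(\log q)/4$. Fano's inequality gives squared error at least $c\delta^2$ per block, which proves the bound.

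*Part (c).* Take $T=\bar Y$ for the upper bound, and $u=0$ in Proposition A.2 for the lower bound.

*Part (b), lower bound.* Let $u$ have $k=M-s$ entries $1$, $k$ entries $-1$, and zeros elsewhere. Then $u\pm\mathbf 1\in\Lambda_s$ and $\kappa=2k$. Apply Proposition A.2 with $n\ge M$.

*Part (b), upper bound.* Fix $M$ and $s$, and let $n\to\infty$ along an arbitrary sequence of instances.

*Step 1: reduction to the validation noise.* Write $\bar\varepsilon=\bar Y-f$ and

$$\ell_S=\|P_Sf-f\|^2,\quad y_S=\langle P_Sf-f,w\rangle,\quad \eta_j=\langle\varepsilon_j,\bar\varepsilon\rangle-\frac{n\sigma^2}M,\quad \eta_S=\frac1k\sum_{j\notin S}\eta_j.$$

Let $\zeta$ be the maximum over $j$ of the norm of the projection of $\varepsilon_j$ onto $V_{-j}+\mathbb Rf$. This space is independent of $\varepsilon_j$ and has dimension at most $M$. Every moment of $\zeta$ is therefore bounded, uniformly in $n$ and the instance.

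Let $b_0$ be the squared distance from $f$ to the span of all the estimates. Then $\|P_{-1}(P_Sf-f)\|^2=\ell_S-y_S^2-b_0$. With $b_1=2n\sigma^2/M-\|\bar\varepsilon\|^2$, expanding squares gives

$$\begin{aligned}
\|x_S-P_Sf\|&\le\zeta,\\
\big|\,\|P_{-1}(x_S-Y_1)\|^2+b_0-(\ell_S-y_S^2)\big|&\le4\zeta\sqrt{\ell_S}+4\zeta^2,\\
|\hat\ell_S-b_1-\ell_S-2\eta_S|&\le2\zeta\sqrt{\ell_S}+\zeta^2.
\end{aligned} \tag{A.6}$$

Let $S^*$ minimize $\ell_S$, and let $S'$ be the support retained in its bin. Then $|y_{S'}-y_{S^*}|\le\sqrt\tau+2\zeta$ and $y_{S^*}^2\le\ell_{S^*}$. For any $\delta>0$, Steps 2 and 3 of the algorithm and (A.6) imply

$$\ell_{S'}-\ell_{S^*}\le\delta(\ell_{S'}+\ell_{S^*})+C_\delta(\tau+\zeta^2),$$

$$\ell_{\hat S}-\ell_{S'}\le\delta(\ell_{\hat S}+\ell_{S'})+C_\delta\zeta^2+2|\eta_{\hat S}|+2|\eta_{S'}|.$$

For $\delta=\delta(K)$ small enough, we conclude that

$$\|T-f\|^2\le K\ell_{S^*}+C_K\Big\{\tau+\zeta^2+\max_{S\text{ retained}}(|\eta_S|-\delta\ell_S)_+\Big\}. \tag{A.7}$$

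Next decompose

$$\eta_S=\frac1{kM}\sum_{j\notin S}(\|\varepsilon_j\|^2-n\sigma^2)+\tau N_S,\qquad N_S=\frac{\sigma^2}{\sqrt{kM}}\sum_{j\notin S}\sum_{i\ne j}\Gamma_{ij}.$$

By the Cauchy–Schwarz inequality, the first term is bounded in modulus, for all $S$ at once, by $(M\sqrt k)^{-1}\{\sum_{j=1}^M(\|\varepsilon_j\|^2-n\sigma^2)^2\}^{1/2}$. This has mean at most $C\tau$. Also,

$$\mathbb EN_S^2=\sigma^4\,\frac{ks+2k(k-1)}{kM}\le2\sigma^4.$$

It remains to prove that $\limsup\mathbb ED\le C_\delta$, where

$$D=\max_{S\text{ retained}}(|N_S|-\delta\ell_S/\tau)_+.$$

*Step 2: a finite-dimensional version of the selection.* Fix $B\ge1$ and $0<\epsilon<1/2$. Let $\Pi$ be an independent $d\times n$ matrix with independent $N(0,1/d)$ entries. For some $d=d(M,\epsilon)$, with probability at least $1-\epsilon$,

$$\big|\|\Pi x\|^2-\|x\|^2\big|\le\epsilon\|x\|^2\quad\text{on }\operatorname{span}(f,\hat f_1,\dots,\hat f_M). \tag{A.8}$$

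Let $\ell_S^\circ,y_S^\circ$ be the quantities $\ell_S,y_S$ computed from $\Pi f,\Pi\hat f_1,\dots,\Pi\hat f_M$.

Suppose $r$ and $\Pi r^\circ$ are the residuals of a vector on a subspace of this span, before and after applying $\Pi$. Under (A.8), $\|r^\circ-r\|^2=\|r^\circ\|^2-\|r\|^2\le4\epsilon\|r\|^2$. Applying this to $f$ on $V_S$ and to $\hat f_1$ on $V_{-1}$, we obtain

$$|\ell_S^\circ-\ell_S|\le\epsilon\ell_S,\qquad |y_S^\circ-y_S|\le C\sqrt{\epsilon\ell_S}. \tag{A.9}$$

Let $v$ be the fractional part of $v_0+\langle f,w\rangle/\sqrt\tau$. It is uniform and independent of the data, of $\Pi$ and of $(v_S)$. After relabelling, the bins of the algorithm are $\lfloor\langle x_S-f,w\rangle/\sqrt\tau+v\rfloor$.

Define a second selection, with bins $\lfloor y_S^\circ/\sqrt\tau+v\rfloor$ and scores $\{\ell_S^\circ-(y_S^\circ)^2\}/\tau+v_S$. Let $S_i$ be the support of smallest score in bin $i$, with ties broken in a fixed order.

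Let $\mathcal E$ be the event that (A.8) fails, or that some retained $S$ with $\ell_S\le B\tau$ is not among the $S_i$. Suppose (A.8) holds and such an $S$ loses to $S''$ in the second selection. Comparing their bins and scores gives $\ell_{S''}\le CB\tau$.

Suppose also that $\zeta\le\sqrt{\epsilon\tau}$, an event whose probability tends to one. By (A.6) and (A.9), for both $S$ and $S''$, the arguments of the floor function in the two selections differ by at most $CB\sqrt\epsilon$. So do the scores, apart from the common shift $b_0/\tau$.

The selections can then disagree only if $v$, modulo one, or some $v_S-v_{S''}$ falls in an interval of length $CB\sqrt\epsilon$ determined by the data and $\Pi$. Hence

$$\limsup\mathbb P(\mathcal E)\le C_MB\sqrt\epsilon. \tag{A.10}$$

*Step 3: summing over bins.* Under (A.8), we have $\ell_{S_i}\ge(y_{S_i}^\circ)^2/2\ge\tau(|i|-1)_+^2/2$. Put $t_i=\delta(|i|-1)_+^2/2$ and $N^*=\max_S|N_S|$. Counting empty bins as zero,

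$$D\le(N^*-\delta B)_++N^*1_{\mathcal E}+\sum_{|i|\le1+\sqrt{2B}}(|N_{S_i}|-t_i)_+. \tag{A.11}$$

Condition on $\Pi$, $v$ and $(v_S)$. The vector

$$X_j=\big(\Pi\hat f_j/\sqrt\tau,\ \Pi f/\sqrt\tau,\ v,\ (v_S)\big)$$

is then a function of $\varepsilon_j$ alone. By the Tarski–Seidenberg theorem, $\{S_i=S\}$ is a semialgebraic condition on $(X_j)_j$, and this condition does not depend on $n$.

Lemma A.3 now bounds the limit superior of the mean of the sum in (A.11) by

$$\sum_{i\in\mathbb Z}\mathbb E(\sqrt2\,\sigma^2|G|-t_i)_+\le C_\delta,\qquad G\sim N(0,1).$$

Since $\mathbb E(N^*)^2\le C_M$, the other two terms in (A.11) become negligible on letting first $\epsilon\to0$, using (A.10), and then $B\to\infty$.

Thus the remainder in (A.7) has mean at most $C_K\tau$ for large $n$. This holds uniformly over instances, because the sequence was arbitrary. Finally, $\tau/n=(nMk)^{-1/2}$. ∎

### Proof of Theorem 2.3

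*Lower bounds in (b).* Two nonzero weight vectors with disjoint supports can be rescaled into the simplex. Apply Proposition A.2 with $u\in\{-1,1\}^M$ and $|\langle u,\mathbf 1\rangle|\le1$, so that $\kappa\le M+1$. For $K<4$, apply its second assertion with $u=(1,0,\dots,0)$, so that $\kappa=2$.

*Upper bound in (b).* Put $p_m=P_{-m}f$. The construction leading to (A.4), with $h=M-1$, provides $Z_m\in V_{-m}$ such that $\rho=\max_m\|Z_m-p_m\|$ satisfies $\mathbb E\rho^2\le C\log^2M$. By (A.1), the same bound holds for

$$\alpha=\max_m\frac{|\langle p_m-f,\varepsilon_m\rangle|}{\|p_m-f\|},$$

with $0/0=0$. All moments of $\rho$ and $\alpha$ are bounded, uniformly in $n$ and the instance.

Keep $\zeta$ and $\eta_m$ from the previous proof. Put $\eta^*=\max_m|\eta_m|$, and now let $\tau=\sqrt{n/M}$. For $x\in V_{-m}$ and $g\in\mathbb R^n$, define

$$D_m(x,g)=\langle Z_m-\bar Y,Y_m-g\rangle+\langle x-Z_m,Z_m-g\rangle+\frac{n\sigma^2}M,$$

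$$\Psi(g)=\max_m\sup_{x\in V_{-m}}\frac{|D_m(x,g)|}{\tau+\|x-\bar Y\|}.$$

At $g=f$ we have $D_m(x,f)=\langle Z_m-f,\varepsilon_m\rangle-\eta_m+\langle x-Z_m,Z_m-p_m\rangle$. Therefore

$$\Psi(f)\le(\alpha+\rho)\Big(1+\frac{\|\bar\varepsilon\|}\tau\Big)+\frac{\eta^*+\rho\zeta+\rho^2}\tau.$$

As $n\to\infty$, $\|\bar\varepsilon\|/\tau\to\sigma$ in $L^4$. The variables $\eta_m/\tau$ converge jointly, with all moments, to Gaussians of variance at most $C$. Hence $\mathbb E\Psi(f)^2\le C\log^2M$ for $n\ge n_0(M)$.

Choose $g$ with $\Psi(g)\le\inf\Psi+1$, and put $r=2\Psi(f)+1$. Since $D_m(x,f)-D_m(x,g)=\langle x-\bar Y,g-f\rangle$,

$$|\langle x-\bar Y,g-f\rangle|\le r(\tau+\|\bar\varepsilon\|+\|x-f\|),\qquad x\in\textstyle\bigcup_mV_{-m}. \tag{A.12}$$

Let $T$ and $x^*$ be the projections of $g$ and $f$ onto the convex hull of the estimates, and put $t=\|T-x^*\|$. If $t>0$, extend the segment between their weight vectors to the boundary of the simplex. This gives a segment $[x,x']\supset[T,x^*]$ whose endpoints satisfy (A.12).

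Since $\|x-f\|+\|x'-f\|\le\|x-x'\|+2\|x^*-f\|$ and $t\le\|x-x'\|$, we obtain

$$|\langle T-x^*,g-f\rangle|\le r\big(t+2\tau+2\|\bar\varepsilon\|+2\|x^*-f\|\big).$$

Combining this with the projection inequality $\|T-g\|^2\le\|x^*-g\|^2-t^2$ gives

$$\|T-f\|^2\le K\|x^*-f\|^2+C_Kr^2+4r(\tau+\|\bar\varepsilon\|).$$

Take expectations and divide by $n$.

*Part (a).* For $M=2$, use Theorem 2.2(b) and the convex upper bound just proved. For $M\ge3$, the upper bound is Theorem 2.2(a) with $h=2$. For the lower bound, let $\hat f_j$ be $\delta$ times the $j$th coordinate vector, with $\delta^2=(\log M)/(4M)$, and let $f$ be uniform among these $M$ vectors. Fano's inequality gives squared error at least $c\delta^2$, as before. ∎
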